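\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\PWC}{PWC}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Bilinear controllability via the Talbot effect]{Bilinear approximate controllability for the periodic linear KdV--Schr\"odinger equation via the Talbot effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

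\begin{abstract}
We give a short, self-contained proof of a theorem of Buffe, Duca and Parada: the linear KdV--Schr\"odinger equation on the one-dimensional torus, with purely imaginary bilinear controls whose profiles span the Fourier modes of order at most two, is approximately controllable in $L^2(\T)$, in arbitrarily small time, between any two states of equal norm. Phase multiplications are obtained by saturation, as in the original proof. The control of the modulus then reduces to two computations with Fourier series. A frequency shift produces the whole free Schr\"odinger group in small time. Together with phase multiplications, this group sends any trigonometric polynomial exactly to a constant in finitely many steps. No transport equation, product formula or diffeomorphism is used.
\end{abstract}

\maketitle

\section{Introduction}

On the torus $\T:=\R/(2\pi\Z)$, consider the control system
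\begin{equation}\tag{KdV-Sch}\label{eq:main}
\begin{cases}
\partial_t\psi+\partial_x^3\psi-i\alpha\partial_x^2\psi=i(u\cdot Q)\psi&\text{in }(0,T)\times\T,\\
\psi(0,\cdot)=\psi_0&\text{in }\T.
\end{cases}
\end{equation}
The state $\psi$ is complex-valued, $\alpha$ is any real number, and the control $u$ belongs to the space $\PWC(0,T;\R^q)$ of piecewise constant functions. The profiles $Q=(Q_0,\dots,Q_{q-1})$ are bounded, measurable and real-valued, and we assume throughout that
\begin{equation}\label{eq:controls}
\{1,\sin x,\cos x,\sin 2x,\cos 2x\}\subset\Span\{Q_0,\dots,Q_{q-1}\}.
\end{equation}
The left-hand side of \eqref{eq:main} is the linear part of the Kodama--Hasegawa model for pulses in optical fibers \cite{KH87}.

For the periodic KdV equation, controllability by additive forces is well understood \cite{RZ96,LRZ10}. The small-time bilinear theory was developed first for Schr\"odinger equations. Duca and Nersesyan \cite{DN25} adapted the saturation method of Agrachev and Sarychev \cite{AS05} to control the phase of the state. Beauchard and Pozzoli \cite{BP25} then controlled its modulus by transporting it along diffeomorphisms. Nonlinear Schr\"odinger equations were later treated through WKB approximations \cite{BCP25,Ner26}. In \cite{Ner26}, the modulus is moved by a single free evolution, with an initial phase supplied by optimal transport.

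Buffe, Duca and Parada carried the strategy of \cite{BP25} over to \eqref{eq:main} and obtained the following result \cite[Theorem~1.1]{BDP26}. The norms must be equal because the equation conserves the $L^2$ norm.

\begin{theorem}[Small-time global $L^2$ approximate controllability]\label{th:main}
Let $\alpha\in\R$ and assume \eqref{eq:controls}. Let $\psi_0,\psi_1\in L^2(\T)$ have the same norm, and let $\eps>0$. Then there are $T\in(0,\eps)$ and $u\in\PWC(0,T;\R^q)$ for which the solution of \eqref{eq:main} satisfies
\[
\|\psi(T)-\psi_1\|_{L^2}<\eps .
\]
\end{theorem}

The proof in \cite{BDP26}, the only one we know of, passes from phases to the full state in several stages. The Trotter--Kato formula yields the flows of the vector fields $(\varphi')^2\partial_x$. A periodicity argument removes the sign constraint on these fields, and Lie brackets and a density argument give all flows. The conclusion then comes from results of \cite{BP25} that rest on Thurston's theorem on the simplicity of diffeomorphism groups and on Moser's theorem on volume forms.

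Our purpose is to replace all these stages with the two computations of Section~\ref{sec:modulus}. The resulting proof needs only Fourier series and the unitary group generated by a skew-adjoint operator. In particular, it also avoids the eikonal equation and the optimal transport of the WKB approach.

\subsection*{The averaging method}
Near a large frequency $N$, a cubic dispersion relation looks like a quadratic one with coefficient about $3N$. Once multiplication by $e^{\pm iNx}$ is available, the Schr\"odinger evolution $e^{-is\partial_x^2}$ can therefore be imitated in a time of about $s/(3N)$, however large $s>0$ is. For $s=\pi/2$, this evolution splits a state into two copies, half a period apart and in quadrature. On a real state the copies do not interfere, so the density $\rho=|\psi|^2$ becomes
\[
\tfrac12\big(\rho(x)+\rho(x+\pi)\big).
\]
We make the state real again by a phase multiplication and repeat the operation with the shifts $\pi/2,\pi/4,\dots$ If $\rho$ is a trigonometric polynomial, it is constant after finitely many steps. Every step can be inverted, so any two trigonometric polynomials of equal norm are joined through a constant.

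Several ingredients come from earlier work. The control of phases (Subsection~\ref{sec:sat} and Section~\ref{sec:phases}) follows \cite{DN25,BDP26}, and we only shorten the proofs. The language of reachable operators is adapted from \cite{BP25}, where conjugation by a linear phase is also used, to produce translations on $\R^d$. The approximation of modulated Airy waves by Schr\"odinger waves is classical; see \cite{CCT03}. The splitting into two copies is the simplest case of the fractional Talbot effect \cite{BK96}. In optics, this effect has been combined with phase masks to reshape intensities \cite{LT90} and to build finite-dimensional quantum gates \cite{FMMW15}. Our contribution is to combine the frequency shift with the dyadic averaging of the density, which we have not found in the control literature.

\section{Preliminaries}

We write $\|\cdot\|$ for the norm of $L^2(\T)$ and identify a bounded function with the operator of multiplication by it. The group of unitary operators on $L^2(\T)$ carries the strong topology. Convergence in this group can be tested on any family with dense span. The product is jointly continuous, because
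\begin{equation}\label{eq:product}
\|(AB-A'B')\psi\|\le\|(A-A')B\psi\|+\|(B-B')\psi\|.
\end{equation}

\subsection{Well-posedness and reachable operators}
Let $L:=-\partial_x^3+i\alpha\partial_x^2$, with domain $H^3(\T)$. Then
\[
Le^{ikx}=ip(k)e^{ikx},\qquad p(k):=k^3-\alpha k^2,
\]
so $L$ is skew-adjoint. So is its bounded perturbation $L+iv\cdot Q$, for every $v\in\R^q$. If $u$ takes the values $v_1,\dots,v_n$ on consecutive intervals of lengths $t_1,\dots,t_n$, the solution of \eqref{eq:main} at the final time is $R(u)\psi_0$, where $R(u)$ is the unitary operator
\[
R(u):=e^{t_n(L+iv_n\cdot Q)}\cdots e^{t_1(L+iv_1\cdot Q)}.
\]

\begin{definition}
For $T>0$, let $\cR_T$ be the closure, in the unitary group, of the set of all $R(u)$ with $u\in\PWC(0,\tau;\R^q)$ and $0<\tau<T$. The set of \emph{small-time reachable operators} is $\cR:=\bigcap_{T>0}\cR_T$.
\end{definition}

\begin{lemma}\label{lem:closure}
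The set $\cR$ is closed, contains the identity and is stable under products. Moreover, let $A_n,B_n\in\cR$, $v_n\in\R^q$ and $t_n\to0^+$. If $A_ne^{t_n(L+iv_n\cdot Q)}B_n$ converges to a unitary operator $S$, then $S\in\cR$.
\end{lemma}

\begin{proof}
The set $\cR$ is an intersection of closed sets, and each of them contains $I=\lim_{t\to0^+}e^{tL}$. Concatenation of controls and \eqref{eq:product} give $\cR_T\cR_{T'}\subset\cR_{T+T'}$, whence $\cR\cR\subset\cR$. Finally, fix $T>0$. For large $n$, each of the three factors of $A_ne^{t_n(L+iv_n\cdot Q)}B_n$ lies in $\cR_{T/3}$. Their product lies in the closed set $\cR_T$, and so does $S$.
\end{proof}

\subsection{Saturating subspaces}\label{sec:sat}
The next statement is the cubic case of \cite[Proposition~2.1]{BDP26}.

\begin{lemma}\label{lem:sat}
Let $\mathcal H$ be a subspace of $C^\infty(\T;\R)$ that contains the real trigonometric polynomials of degree at most $2$ and is stable under $\varphi\mapsto(\varphi')^3$. Then $\mathcal H$ contains all real trigonometric polynomials.
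\end{lemma}

\begin{proof}
For $f,g\in\mathcal H$ we have
\[
6f'(g')^2=(f'+g')^3+(f'-g')^3-2(f')^3\in\mathcal H .
\]
Suppose that $\mathcal H$ contains the real trigonometric polynomials of degree at most $k+1$, for some $k\ge1$. Taking $f=k^{-1}\sin(kx+\beta)$ with $\beta\in\R$, and $g=2\sin x$, we find that $\mathcal H$ contains
\[
f'(g')^2=\cos((k+2)x+\beta)+2\cos(kx+\beta)+\cos((k-2)x+\beta).
\]
The last two terms have degree at most $k$. Hence $\cos((k+2)x+\beta)\in\mathcal H$ for every $\beta$, and the lemma follows by induction.
\end{proof}

\section{Bilinear control of phases}\label{sec:phases}

\subsection{Saturation limit}
We reprove the limit of \cite[Proposition~3.1]{BDP26} for smooth phases, which is all we need.

\begin{proposition}\label{prop:limit}
Let $\varphi,V\in C^\infty(\T;\R)$ and $\theta:=V+(\varphi')^3$. Then
\[
e^{-i\lambda\varphi}\,e^{\lambda^{-3}L+iV}\,e^{i\lambda\varphi}\longrightarrow e^{i\theta}\qquad\text{strongly as }\lambda\to+\infty.
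\]
\end{proposition}

\begin{proof}
It suffices to test the convergence on $\psi\in C^\infty(\T)$. Put $A:=\lambda^{-3}L+iV$ and $w(s):=e^{i\lambda\varphi+is\theta}\psi$ for $s\in[0,1]$. In $Lw$, the only term of order $\lambda^3$ is $-(i\lambda\varphi')^3w=i\lambda^3(\varphi')^3w$. The others are $O(\lambda^2)$ in $L^2(\T)$, uniformly in $s$. Thus
\[
Aw=i\theta w+O(\lambda^{-1})=\partial_sw+O(\lambda^{-1}).
\]
Since $A$ is skew-adjoint, integrating the derivative of $s\mapsto e^{(1-s)A}w(s)$ gives
\[
\|w(1)-e^Aw(0)\|\le\int_0^1\|\partial_sw-Aw\|\,ds=O(\lambda^{-1}).
\]
The left-hand side equals $\|e^{i\theta}\psi-e^{-i\lambda\varphi}e^Ae^{i\lambda\varphi}\psi\|$.
\end{proof}

\subsection{Admissible phases}

\begin{theorem}[Small-time control of phases]\label{th:phases}
Under \eqref{eq:controls}, $e^{i\theta}\in\cR$ for every measurable function $\theta:\T\to\R$.
\end{theorem}

\begin{proof}
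Since $\cR$ contains $I$ and is stable under products,
\[
\mathcal A:=\{\varphi\in C^\infty(\T;\R):\ e^{ic\varphi}\in\cR\text{ for all }c\in\R\}
\]
is a vector space. We apply Proposition~\ref{prop:limit} and Lemma~\ref{lem:closure} twice, with evolution time $\lambda^{-3}$.

First, let $V$ be a real trigonometric polynomial of degree at most $2$. By \eqref{eq:controls}, $V=v\cdot Q$ for some $v\in\R^q$. The choice $\varphi=0$, with the constant control $\lambda^3v$, gives $e^{iV}\in\cR$. The same holds for every multiple of $V$, so $V\in\mathcal A$.

Second, let $\varphi\in\mathcal A$ and $c\in\R$. The choice $V=0$, with the phase $\sqrt[3]{c}\,\varphi$ and the zero control, gives $e^{ic(\varphi')^3}\in\cR$. So $(\varphi')^3\in\mathcal A$.

By Lemma~\ref{lem:sat}, $\mathcal A$ contains every real trigonometric polynomial. Now let $\theta$ be measurable. We may assume that it takes values in $[0,2\pi)$. It is then the limit, in $L^2$ and almost everywhere, of a sequence of real trigonometric polynomials $\theta_n$. Dominated convergence shows that $e^{i\theta_n}\to e^{i\theta}$ strongly, and $\cR$ is closed.
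\end{proof}

\section{Control of the modulus}\label{sec:modulus}

For $s\in\R$, let $F_s:=e^{-is\partial_x^2}$, that is, $F_se^{ikx}=e^{isk^2}e^{ikx}$ for $k\in\Z$.

\subsection{A small-time generation of the Schr\"odinger group}

\begin{proposition}\label{prop:schr}
Under \eqref{eq:controls}, $F_s\in\cR$ for every $s\in\R$.
\end{proposition}

\begin{proof}
Since $F_{s+2\pi}=F_s$, we may assume that $s>0$. For integers $N$ and $k$,
\[
p(N+k)-p(N)=p'(N)k+(3N-\alpha)k^2+k^3,\qquad p'(N)=3N^2-2\alpha N .
\]
We choose the time so that the linear term in $k$ has no effect. For large $N$, set
\[
t_N:=\frac{2\pi}{p'(N)}\Big\lceil\frac{sN}{2\pi}\Big\rceil>0,\qquad
W_N:=e^{-it_Np(N)-iNx}\,e^{t_NL}\,e^{iNx}.
\]
Then $t_Np'(N)\in2\pi\Z$, and $3Nt_N\to s$ as $N\to+\infty$. In particular, $t_N\to0$. For each fixed $k\in\Z$, it follows that
\[
W_Ne^{ikx}=e^{it_N(p(N+k)-p(N))}e^{ikx}=e^{it_N((3N-\alpha)k^2+k^3)}e^{ikx}\longrightarrow e^{isk^2}e^{ikx}.
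\]
Hence $W_N\to F_s$ strongly. The two outer factors of $W_N$ are multiplications by functions of modulus one, so they lie in $\cR$ by Theorem~\ref{th:phases}. Lemma~\ref{lem:closure} gives $F_s\in\cR$.
\end{proof}

\subsection{An averaging property}
Let $\Gamma$ be the set of finite products of operators $F_s$, with $s\in\R$, and $e^{i\theta}$, with $\theta:\T\to\R$ measurable. The inverse of each such factor is of the same type, so $\Gamma$ is a group. By Lemma~\ref{lem:closure}, Theorem~\ref{th:phases} and Proposition~\ref{prop:schr},
\begin{equation}\label{eq:Gamma}
\Gamma\subset\cR .
\end{equation}
Every $f\in L^2(\T)$ can be written as $e^{i\theta}|f|$, so $f$ and $|f|$ lie in the same $\Gamma$-orbit.

\begin{lemma}\label{lem:talbot}
Let $m\ge1$ be an integer, and let $f\in L^2(\T)$ be real-valued and $2\pi/m$-periodic. Then, almost everywhere,
\[
\big|F_{\pi/(2m^2)}f\big|^2=\tfrac12\big(f^2+f(\cdot+\pi/m)^2\big).
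\]
\end{lemma}

\begin{proof}
Only the frequencies $k=m\ell$, $\ell\in\Z$, occur in $f$. Translation by $\pi/m$ multiplies the corresponding Fourier coefficient by $(-1)^\ell$, while $F_{\pi/(2m^2)}$ multiplies it by
\[
i^{\ell^2}=\tfrac{1+i}{2}\big(1-i(-1)^\ell\big).
\]
Indeed, both sides equal $1$ for even $\ell$ and $i$ for odd $\ell$. Therefore
\[
F_{\pi/(2m^2)}f=\tfrac{1+i}{2}\big(f-if(\cdot+\pi/m)\big).
\]
Since $f$ is real, taking the squared modulus gives the claim.
\end{proof}

\begin{proposition}\label{prop:flat}
For every complex trigonometric polynomial $\chi$, the $\Gamma$-orbit of $\chi$ contains the constant function $\|\chi\|/\sqrt{2\pi}$.
\end{proposition}

\begin{proof}
Write $|\chi|^2=\sum_{|k|\le K}c_ke^{ikx}$. For $m=1,2,4,\dots$, define the $2\pi/m$-periodic functions
\[
\rho_m:=\sum_{|k|\le K,\ k\in m\Z}c_ke^{ikx}.
\]
Then $\rho_1=|\chi|^2$ and $\rho_{2m}=\frac12(\rho_m+\rho_m(\cdot+\pi/m))$, so every $\rho_m$ is nonnegative. Lemma~\ref{lem:talbot}, applied to $f=\sqrt{\rho_m}$, gives
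\[
\big|F_{\pi/(2m^2)}\sqrt{\rho_m}\,\big|=\sqrt{\rho_{2m}} .
\]
Hence $\chi,\sqrt{\rho_1},\sqrt{\rho_2},\sqrt{\rho_4},\dots$ all lie in one $\Gamma$-orbit. As soon as $m>K$, we have $\rho_m=c_0=\|\chi\|^2/(2\pi)$.
\end{proof}

The main theorem now follows by density.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By truncating Fourier series and renormalizing, choose trigonometric polynomials $\chi_0,\chi_1$ with $\|\chi_j\|=\|\psi_j\|$ and $\|\chi_j-\psi_j\|<\eps/3$ for $j=0,1$. Since $\|\chi_0\|=\|\chi_1\|$, Proposition~\ref{prop:flat} provides $S_0,S_1\in\Gamma$ with $S_0\chi_0=S_1\chi_1$. The operator $S_1^{-1}S_0$ maps $\chi_0$ to $\chi_1$, and it belongs to $\cR_\eps$ by \eqref{eq:Gamma}. So there are $T\in(0,\eps)$ and $u\in\PWC(0,T;\R^q)$ with $\|R(u)\chi_0-\chi_1\|<\eps/3$. As $R(u)$ is unitary,
\[
\|R(u)\psi_0-\psi_1\|\le\|\psi_0-\chi_0\|+\|R(u)\chi_0-\chi_1\|+\|\chi_1-\psi_1\|<\eps. \qedhere
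\]
\end{proof}

\begin{remark}
The third-order term is what makes this argument work in small time, through the growing coefficient $3N-\alpha$ in the proof of Proposition~\ref{prop:schr}. For a purely quadratic dispersion, a frequency shift leaves the coefficient of $k^2$ unchanged. Our argument therefore does not recover the small-time result of \cite{BP25} for the Schr\"odinger equation.
\end{remark}

\end{document}
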